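\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Pc}{\mathcal{P}}

\begin{document}

\title{Short Proofs of Four Limit Laws for Eigenvalues of Laplace-Beltrami Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The eigenvalues of the Laplace-Beltrami operator with parameter $\alpha>0$ on symmetric polynomials are indexed by partitions. Jiang and Wang found their limit laws under the uniform and Jack measures with a fixed number of parts, under the uniform measure on all partitions and, for $\alpha=1$, under the Plancherel measure. We give short proofs of all six of their theorems. The two restricted measures are treated by one bounded change of measure, and the uniform measure by the Hardy-Ramanujan formula. For the Plancherel measure, a commutation relation reduces the problem to the Baik-Deift-Johansson theorem, which we quote. This reduction yields the Tracy-Widom limit for every $\alpha>0$. No limit shape theorem, large deviation bound or central limit theorem for Young diagrams is used.
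\end{abstract}

\section{Introduction}

For $\alpha>0$, the Jack polynomials diagonalize the Laplace-Beltrami operator
\[
\Delta_{\alpha}=\frac{\alpha}{2}\sum_{i=1}^m y_i^2\frac{\partial^2}{\partial y_i^2}
+\sum_{i\ne j}\frac{y_i^2}{y_i-y_j}\frac{\partial}{\partial y_i}.
\]
A partition $\kappa=(k_1,\dots,k_m)$ of $n$ with $m$ parts and transpose $\kappa'$ gives the eigenvalue
\begin{equation}\label{eig}
\lambda_\kappa=n(m-1)+\alpha\,a(\kappa')-a(\kappa),\qquad
a(\kappa)=\sum_i(i-1)k_i=\sum_j\binom{k_j'}{2}.
\end{equation}
Since $a(\kappa')=\sum_i\binom{k_i}{2}$, this is the same as
\begin{equation}\label{eig2}
\lambda_\kappa=\Big(m-\frac\alpha2\Big)n+\frac\alpha2\sum_{i=1}^m k_i^2-\sum_{i=1}^m ik_i .
\end{equation}

The main result of Jiang and Wang (2021) is the limiting distribution of $\lambda_\kappa$ under four measures on partitions. It consists of their Theorems 1--4 and is accompanied by their Theorems 5 and 6. We prove all six and keep their numbering. The table shows what changes.

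\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l p{6.1cm} p{5.9cm}}
\hline
Theorem & Jiang and Wang (2021) & This paper\\ \hline
1, 6 & Riemann sums with boundary estimates & The law of large numbers\\
2 & The limit theorem of Matsumoto (2008) & The multinomial central limit theorem\\
3 & The shape estimates of Pittel (1997) and the Erd\H{o}s-Lehner theorem & Moments, computed from \eqref{HR}\\
4, 5 & \eqref{BDJ}, Kerov's central limit theorem, the limit shape and large deviations & \eqref{BDJ}, one commutation relation and one integral\\ \hline
\end{tabular}
\end{center}

Beyond textbook facts we quote two results, both of which the original proofs also use. Hardy and Ramanujan (1918) showed that the number of partitions of $n$ satisfies
\begin{equation}\label{HR}
p(n)\sim\frac{e^{2c\sqrt n}}{4\sqrt3\,n},\qquad c=\frac{\pi}{\sqrt6}.
\end{equation}
Baik, Deift and Johansson (1999) showed that, under the Plancherel measure,
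\begin{equation}\label{BDJ}
n^{-1/6}(k_1-2\sqrt n)\to F_2\quad\text{weakly},
\end{equation}
where $F_2$ is the Tracy-Widom distribution of the Gaussian unitary ensemble. We use \eqref{BDJ} only in the last lines of the paper. It cannot be bypassed, because the estimate \eqref{reduce} below, which we prove without it, makes the Tracy-Widom limit for $\lambda_\kappa$ equivalent to \eqref{BDJ}.

\medskip
{\bf Organization of the paper:} Sections 1.1--1.5 state the theorems, each with the idea of its proof and the closest earlier work. Section 2 contains the proofs.

\medskip
{\bf Notation:} We write $\Pc_n$ for the set of partitions of $n$, and $\Pc_n(m)$ and $\Pc_n'(m)$ for those with at most and exactly $m$ parts. Members of $\Pc_n(m)$ are padded with zeros to length $m$. The indicator of $A$ is $I(A)$, and $|\cdot|$ is the Euclidean norm. Limits are taken as $n\to\infty$, and $X_n=O_p(w_n)$ means that $X_n/w_n$ is tight.

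\subsection{Limit under the restricted uniform measure}

\begin{theorem}\label{T1}
Fix $\alpha>0$ and $m\ge2$. Let $\kappa$ be uniform on $\Pc_n(m)$ or on $\Pc_n'(m)$, and let $\xi_1,\dots,\xi_m$ be independent exponential variables with mean one. Then
\[
\frac{\lambda_\kappa}{n^2}\to\frac\alpha2\cdot\frac{\xi_1^2+\dots+\xi_m^2}{(\xi_1+\dots+\xi_m)^2}\quad\text{weakly}.
\]
\end{theorem}

As in the original paper, this is deduced from Theorem \ref{T6}. The gain lies in the proof of that theorem.

\subsection{Limit under the restricted Jack measure}

The restricted Jack measure on $\Pc_n(m)$ or $\Pc_n'(m)$ gives $\kappa$ a mass proportional to $1/H(\kappa)$, where
\[
H(\kappa)=\prod_{(i,j)\in\kappa}\big(\alpha(k_i-j)+k_j'-i+1\big)\big(\alpha(k_i-j)+k_j'-i+\alpha\big).
\]

\begin{theorem}\label{T2}
Fix $\alpha>0$ and $m\ge2$, and put
\[
\beta=\frac2\alpha,\quad a_n=\frac{m-\alpha-1}{2}\,n+\frac{\alpha}{2m}\,n^2,\quad
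b_n=\frac{n}{2m},\quad v=\frac{(m-1)(m\beta+2)}{4}.
\]
Under either restricted Jack measure, $(\lambda_\kappa-a_n)/b_n$ converges weakly to the Gamma law with density $(\beta/2)^v x^{v-1}e^{-\beta x/2}/\Gamma(v)$ on $(0,\infty)$.
\end{theorem}

The original proof starts from the convergence of the rescaled parts to a traceless Gaussian $\beta$-ensemble. Matsumoto (2008), extending work of \'Sniady for $\alpha=1$, obtained this from a product formula for $H$, local limit estimates and Riemann sums. We rederive the product formula and notice that it has two factors $1/k_i!$ for each row. One of them supplies a multinomial law, and the other makes the remaining weight bounded. The ordinary central limit theorem is then enough. Kuperberg (2002) used a related comparison with the multinomial law for random words.

\subsection{Limit under the uniform measure}

\begin{theorem}\label{T3}
Fix $\alpha>0$, and put $c=\pi/\sqrt6$ and $K=6\zeta(3)(1-\alpha)/\pi^2$. If $\kappa$ is uniform on $\Pc_n$, then for every real $x$,
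\[
P\Big(cn^{-3/2}\lambda_\kappa-\log\frac{\sqrt n}{c}\le x\Big)\to\exp\big(-e^{-(x+K)}\big).
\]
\end{theorem}

The statistic $a(\kappa)$ is linear in the numbers of columns of each height. Its first two moments are therefore sums of the ratios $p(n-t)/p(n)$, and the individual parts need no attention. Such moment computations are classical; see, e.g., Mutafchiev (2019) for the means of power sums of the parts. The same ratios drive the sieve of Erd\H{o}s and Lehner (1941) for the number of parts, which we include.

\subsection{Limit under the Plancherel measure}

Let $d_\kappa$ be the number of standard Young tableaux of shape $\kappa$. The Plancherel measure on $\Pc_n$ is $P(\kappa)=d_\kappa^2/n!$. Put $\gamma=128/(27\pi^2)$.

\begin{theorem}\label{T4}
Fix $\alpha>0$. Let $\kappa$ have the Plancherel distribution and let $m$ be its number of parts. Then
\begin{equation}\label{reduce}
\lambda_\kappa=nm+(\alpha-1)\gamma n^{3/2}+O_p(n),
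\end{equation}
and
\[
\frac{\lambda_\kappa-(2+(\alpha-1)\gamma)n^{3/2}}{n^{7/6}}\to F_2\quad\text{weakly}.
\]
\end{theorem}

Jiang and Wang proved this convergence for $\alpha=1$. For general $\alpha$ they proved the following weaker statement.

\begin{theorem}\label{T5}
In the setting of Theorem \ref{T4}, for any positive sequence $t_n\to\infty$,
\[
\frac{\lambda_\kappa-(2+(\alpha-1)\gamma)n^{3/2}}{n^{5/4}\,t_n}\to0\quad\text{in probability}.
\]
\end{theorem}

Their Conjecture 1 has the centering and scale of Theorem \ref{T4}, but multiplies the limit by $3-2\alpha$. Theorem \ref{T4} shows that this factor should be $1$.

The work lies in showing that $a(\kappa)=\gamma n^{3/2}+O_p(n)$. The leading term is due to Romik (2005). Schachinger (2023) expanded the mean by applying Rice's integral to the Okada-Panova hook formula. Han and Xiong (2026) extended that expansion; they start from the same formula and also pass from Laguerre polynomials to a Bessel function, as we do. Fulman (2026) proved a central limit theorem for $a(\kappa)$ from Schachinger's expansion, the limit shape, Kerov's central limit theorem and a Poincar\'e inequality. His theorem implies \eqref{reduce}, so our contribution here is the proof and not the estimate.

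We bound the variance by a Poincar\'e inequality, as Fulman does. We then use the same inequality to reduce the mean to the expected lengths of the diagonals of $\kappa$, which obey a three-term recurrence. Both the inequality and the recurrence come from the up and down operators of Stanley (1988).

\subsection{A result on random partitions}

\begin{theorem}\label{T6}
Fix $m\ge2$. If $\kappa$ is uniform on $\Pc_n(m)$ or on $\Pc_n'(m)$, then $\kappa/n$ converges weakly to the uniform law on
$\Delta=\{x\in[0,1]^m:\ x_1>\dots>x_m,\ \sum_i x_i=1\}$.
\end{theorem}

A uniform partition is a uniform composition conditioned to be nonincreasing. The limit of a uniform composition is classical (see, e.g., Huillet, 2011). We realize it as an almost sure limit by Bayes's billiard-table construction, after which the conditioning is immediate.

\section{Proofs}

Theorems \ref{T6} and \ref{T2} rest on the following change of measure.

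\begin{lemma}\label{tilt}
Let $\kappa_n$ and $B_n$ be random vectors in $\mathbb Z^m$ such that $P(\kappa_n=k)$ is proportional to $w_n(k)P(B_n=k)$, where $0\le w_n\le C$ for a constant $C$. Let $T_n:\mathbb Z^m\to\mathbb R^m$. Suppose that $T_n(B_n)\to X$ and $w_n(B_n)\to W$ almost surely, with $EW>0$. Then $T_n(\kappa_n)$ converges weakly to the law $A\mapsto E[W I(X\in A)]/EW$.
\end{lemma}

\begin{proof}
For bounded continuous $f$ we have $Ef(T_n(\kappa_n))=E[f(T_n(B_n))w_n(B_n)]/Ew_n(B_n)$. Apply bounded convergence to the numerator and the denominator.
\end{proof}

We prove Theorems \ref{T6}, \ref{T1} and \ref{T2} on $\Pc_n(m)$. For both measures, the limit found for the parts shows that $P(k_m>0)\to1$. The measures on $\Pc_n'(m)$ arise by conditioning on this event, so they have the same limits. For the same reason it does not matter whether $m$ in \eqref{eig} counts the zero parts.

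\subsection{Proof of Theorem \ref{T6}}

Cut $[0,1]$ at $m-1$ independent uniform points. The vector $X=(X_1,\dots,X_m)$ of lengths of the pieces is uniform on the simplex, and has the law of $(\xi_1,\dots,\xi_m)/\sum_i\xi_i$ (Devroye, 1986, Chapter V). Drop further independent uniform points on $[0,1]$, and let $B_n\in\mathbb Z^m$ record how many of the first $n$ land in each piece.

All interleavings of the $m-1$ cuts with the $n$ points are equally likely. So $B_n$ is uniform on the nonnegative integer vectors with sum $n$, and the weight $w_n(k)=I(k_1\ge\dots\ge k_m)$ turns its law into the uniform law on $\Pc_n(m)$. By the strong law of large numbers given the cuts, $B_n/n\to X$ almost surely. The $X_i$ are almost surely distinct, so $w_n(B_n)\to I(X\in\Delta)$, which has mean $1/m!$. By Lemma \ref{tilt}, $\kappa/n$ converges weakly to $X$ conditioned on $\Delta$. \qed

\subsection{Proof of Theorem \ref{T1}}

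By \eqref{eig2}, $\lambda_\kappa/n^2=\frac\alpha2|\kappa/n|^2+O(1/n)$. This converges weakly to $\frac\alpha2|X|^2$ conditioned on $X\in\Delta$. The conditioning can be dropped, because $X$ is exchangeable and $|X|^2$ is a symmetric function. \qed

\subsection{Proof of Theorem \ref{T2}}

{\it Step 1: The weight.} Put $\theta=1/\alpha$. A box with $r$ boxes to its right and $l$ below it contributes $\alpha^2(r+(l+1)\theta)(r+l\theta+1)$ to $H$. Since $\Gamma(d+b)\sim d!\,d^{\,b-1}$ as $d\to\infty$,
\[
G_l(d):=\prod_{r=0}^{d-1}\big(r+(l+1)\theta\big)\big(r+l\theta+1\big)\sim C_l\,(d!)^2(d+1)^{l\beta+\theta-1}
\]
with $C_l>0$. Set $k_{m+1}=0$. For $j\ge i$, the boxes of row $i$ with $l=j-i$ are those with $k_i-k_j\le r<k_i-k_{j+1}$. They contribute $G_{j-i}(k_i-k_{j+1})/G_{j-i}(k_i-k_j)$, apart from powers of $\alpha$. Hence, for $k\in\Pc_n(m)$,
\begin{align}
\frac{\alpha^{2n}}{H(k)}
&=\prod_{i<j\le m}\frac{G_{j-i}(k_i-k_j)}{G_{j-i-1}(k_i-k_j)}\prod_{i=1}^m\frac1{G_{m-i}(k_i)}\notag\\
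&=h(k)\prod_{i<j\le m}(k_i-k_j+1)^\beta\prod_{i=1}^m\frac{(k_i+1)^{e_i}}{(k_i!)^2}.\label{prod}
\end{align}
Here $e_i=1-\theta-(m-i)\beta$. The function $h$ is bounded, and it tends to a positive constant when $k_m$ and all the gaps $k_i-k_{i+1}$ tend to infinity.

Let $n\ge m$, $\nu=n/m$ and $y_i=(k_i-\nu)/\sqrt\nu$, and write $T_n(k)=y$. Let $B_n$ be multinomial with $n$ trials and $m$ equally likely cells, so that $P(B_n=k)$ is proportional to $\prod_i1/k_i!$. By \eqref{prod}, the restricted Jack measure is proportional to $w_n(k)P(B_n=k)$, where
\[
w_n(k)=h(k)\prod_{i<j}\Big(\frac{k_i-k_j+1}{\sqrt\nu}\Big)^{\beta}
\prod_i\Big(\frac{k_i+1}{\nu}\Big)^{e_i}\prod_i\frac{\Gamma(\nu+1)}{k_i!}
\]
on $\Pc_n(m)$, and $w_n=0$ elsewhere.

\medskip
{\it Step 2: The weight is bounded.} The function $\varphi(u)=\log\Gamma(u+1)$ satisfies $1/(u+1)\le\varphi''(u)\le1/u$, because $\varphi''(u)=\sum_{r\ge1}(u+r)^{-2}$. Expand each $\varphi(k_i)$ at $\nu$. The linear terms add up to zero, so for some $u_i$ between $\nu$ and $k_i$,
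\begin{equation}\label{taylor}
\prod_i\frac{\Gamma(\nu+1)}{k_i!}=\exp\Big(-\frac\nu2\sum_i\varphi''(u_i)y_i^2\Big)\le e^{-|y|^2/(4m)},
\end{equation}
where we used $u_i\le n$. The other factors of $w_n$ grow at most polynomially in $|y|$, uniformly in $n$, since
\[
\frac{k_i-k_j+1}{\sqrt\nu}\le1+2|y|,\qquad \frac{k_i+1}{\nu}\le2+|y|,\qquad \frac{\nu}{k_i+1}\le2+4|y|^2.
\]
For the last bound, either $k_i\ge\nu/2$ or $\nu<4y_i^2$. Thus the $w_n$ are uniformly bounded.

\medskip
{\it Step 3: The limit.} By the central limit theorem, $T_n(B_n)$ converges weakly to a standard Gaussian vector $Z$ in the hyperplane $\sum_iz_i=0$. By Skorokhod's representation we may take the convergence to be almost sure. The $Z_i$ are almost surely distinct, and $\nu\varphi''(u_i)\to1$ in \eqref{taylor}. Therefore
\[
w_n(B_n)\to\text{const}\cdot I(Z_1>\dots>Z_m)\,e^{-|Z|^2/2}\prod_{i<j}(Z_i-Z_j)^\beta .
\]
By Lemma \ref{tilt}, $y=T_n(\kappa)$ has a limiting density proportional to $e^{-|z|^2}\prod_{i<j}(z_i-z_j)^\beta$ on the cone $\{z_1>\dots>z_m,\ \sum_iz_i=0\}$. The cone has dimension $m-1$, the product is homogeneous of degree $\beta\binom m2$, and these two numbers add up to $2v$. In polar coordinates, $|z|^2$ thus has density proportional to $x^{v-1}e^{-x}$. Finally, substituting $k_i=\nu+\sqrt\nu\,y_i$ in \eqref{eig2} gives
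\[
\frac{\lambda_\kappa-a_n}{b_n}=\alpha|y|^2-\frac{2}{\sqrt\nu}\sum_i iy_i=\frac2\beta|y|^2+O_p(n^{-1/2}),
\]
and the theorem follows. \qed

\subsection{Proof of Theorem \ref{T3}}

Let $r_j$ be the number of columns of $\kappa$ of height $j$. Put $\rho(t)=p(n-t)/p(n)$, with $\rho(t)=0$ for $t>n$. Deleting prescribed columns is a bijection onto the partitions of a smaller integer. So, for distinct $j_1,\dots,j_l$,
\begin{equation}\label{delete}
P(r_{j_1}\ge s_1,\dots,r_{j_l}\ge s_l)=\rho(j_1s_1+\dots+j_ls_l).
\end{equation}

\begin{lemma}\label{ratio}
Let $q=e^{-c/\sqrt n}$. If $0\le f_n(t)\le t^d$ for a fixed $d>0$ and all integers $t\ge1$, then
\[
\sum_{t\ge1}f_n(t)\rho(t)=(1+o(1))\sum_{t\ge1}f_n(t)q^t+o(1).
\]
\end{lemma}

\begin{proof}
Let $T=\lfloor n^{2/3}\rfloor$. For $t\le T$ we have $2\sqrt n-2\sqrt{n-t}=t/\sqrt n+O(n^{-1/6})$, so \eqref{HR} gives $\rho(t)\sim q^t$ uniformly. For $T<t\le n$ we have $\rho(t)\le\rho(T)=O(q^T)$, and for all $t>T$ we have $q^t\le q^{T/2}q^{t/2}$. Since $q^{T/2}$ decays faster than every power of $n$, the terms with $t>T$ contribute $o(1)$ to both sums.
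\end{proof}

Each sum below has this form once its terms are grouped by the argument of $\rho$.

\begin{proof}[Proof of Theorem \ref{T3}]
{\it Step 1: The number of parts.} Let $L=\frac{\sqrt n}{c}(x+\log\frac{\sqrt n}{c})$. Then $\sum_{j>L}q^j\to e^{-x}$ and $\max_{j>L}q^j\to0$. By Lemma \ref{ratio}, for each fixed $l\ge1$,
\[
\sum_{L<j_1<\dots<j_l}\rho(j_1+\dots+j_l)\to\frac{e^{-lx}}{l!}.
\]
The number of parts $m$ is at most $L$ exactly when none of the events $\{r_j\ge1\}$, $j>L$, occurs. By \eqref{delete} and the Bonferroni inequalities, $P(m\le L)\to\exp(-e^{-x})$.

\medskip
{\it Step 2: The statistic $a(\kappa)$.} Write $a(\kappa)=\sum_j\binom j2r_j=\sum_{j,s\ge1}\binom j2I(r_j\ge s)$, and set
\[
A_n=\sum_{j,s\ge1}\binom j2q^{js}=\sum_{s\ge1}\frac{q^{2s}}{(1-q^s)^3}.
\]
The $s$th term on the right is asymptotic to $(\sqrt n/(cs))^3$. It is also bounded by this quantity, since $1-e^{-u}\ge ue^{-u/2}$ for $u\ge0$. By dominated convergence $A_n\sim\zeta(3)c^{-3}n^{3/2}$, and by \eqref{delete} and Lemma \ref{ratio}, $Ea(\kappa)\sim A_n$.

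In the same way, the terms of $Ea(\kappa)^2$ with two different heights add up to at most $(1+o(1))A_n^2$. Since $\sum_jj^4q^{js}=O((\sqrt n/s)^5)$ uniformly in $s$, those with equal heights add up to
\[
\sum_{j,s\ge1}\binom j2^2(2s-1)\rho(js)=O(n^{5/2}).
\]
Hence $\Var a(\kappa)=o(n^3)$, and $n^{-3/2}a(\kappa)\to\zeta(3)/c^3$ in probability. The same holds for $a(\kappa')$, because $\kappa'$ is also uniform. Now \eqref{eig} gives $cn^{-3/2}\lambda_\kappa-cm/\sqrt n\to-K$ in probability, and Step 1 finishes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{T4} and \ref{T5}}

The content of a box is its column index minus its row index. For $j\in\mathbb Z$, let $N_j(\kappa)$ count the boxes of content $j$. Let $\varepsilon_j(\kappa)$ be $1$ if a box of content $j$ can be added to $\kappa$, be $-1$ if one can be removed, and be $0$ otherwise. The boundary of the rotated diagram is the path $j\mapsto|j|+2N_j$. It has steps $\pm1$, with local minima at addable boxes and local maxima at removable ones. Taking second differences gives
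\begin{equation}\label{eps}
\varepsilon_j=I(j=0)+N_{j-1}-2N_j+N_{j+1}.
\end{equation}

Regard all partitions as an orthonormal basis of a real vector space, and let $V_n$ be the span of $\Pc_n$. Let $U_j$ add a box of content $j$, giving $0$ when this is impossible. Put $U=\sum_jU_j$. Its adjoint $D$ removes a box in all possible ways. Then
\begin{equation}\label{comm}
(DU_j-U_jD)\kappa=\varepsilon_j(\kappa)\,\kappa,\qquad DU-UD=\mathrm{Id}.
\end{equation}
To see the first identity, take $\eta\ne\kappa$ of the same size. If $\eta\setminus\kappa$ is one box of content $j$, then $\eta$ occurs once in $DU_j\kappa$, through $\kappa\cup\eta$, and once in $U_jD\kappa$, through $\kappa\cap\eta$. Otherwise it occurs in neither. Only the term $\varepsilon_j(\kappa)\kappa$ remains. The second identity follows by summing over $j$ and using \eqref{eps}.

Let $v_n=U^n\emptyset=\sum_{\kappa\in\Pc_n}d_\kappa\kappa$. By \eqref{comm}, $Dv_n=nv_{n-1}$. Together with $Uv_{n-1}=v_n$, this shows that
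\[
P(\tau,\kappa)=\frac{d_\tau d_\kappa}{n!}\qquad(\tau\in\Pc_{n-1},\ \kappa\in\Pc_n,\ \tau\subset\kappa)
\]
is a probability law whose two marginals are Plancherel measures. We use this standard coupling from now on, and write $J_n$ for the content of the box $\kappa\setminus\tau$.

The first lemma is a form of the Poincar\'e inequality for the down-up chain; see Fulman (2009, 2026).

\begin{lemma}\label{poincare}
For $n\ge1$ and every real function $f$ on partitions, $\Var f(\kappa)\le n\,E(f(\kappa)-f(\tau))^2$.
\end{lemma}

\begin{proof}
The operator $UD$ on $V_n$ has the same nonzero eigenvalues, with multiplicities, as $DU=UD+\mathrm{Id}$ on $V_{n-1}$. By induction its eigenvalues lie in $\{0,1,\dots,n\}$, and $n$ is simple, with eigenvector $v_n$.

Assume $Ef(\kappa)=0$. Then $u=\sum_{\kappa\in\Pc_n}f(\kappa)d_\kappa\kappa$ is orthogonal to $v_n$, so $|Du|^2\le(n-1)|u|^2$. The coefficient of $\tau$ in $Du$ is $nd_\tau\bar f(\tau)$, where $\bar f(\tau)=E[f(\kappa)\mid\tau]$. The inequality therefore reads $E\bar f(\tau)^2\le(1-\frac1n)Ef(\kappa)^2$. As $\bar f(\tau)$ is the best mean square predictor of $f(\kappa)$ from $\tau$,
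\[
E(f(\kappa)-f(\tau))^2\ge Ef(\kappa)^2-E\bar f(\tau)^2\ge\frac1nEf(\kappa)^2.\qedhere
\]
\end{proof}

Let $L_n(x)=\sum_r\binom nr(-x)^r/r!$ be the Laguerre polynomial. For $t\in[-\pi,\pi]$, put $s=2\sin(t/2)$ and $x=s^2=2-2\cos t$. The second lemma is a generating function form of a content identity of Fujii, Kanno, Moriyama and Okada (2008).

\begin{lemma}\label{laguerre}
Let $M_n(t)=\sum_je^{ijt}EN_j(\kappa)$ and $g_n(t)=Ee^{itJ_n}$. For $n\ge1$,
\[
1-xM_n=L_n(x),\qquad xg_n=L_{n-1}(x)-L_n(x),\qquad EJ_n^2=n-1.
\]
\end{lemma}

\begin{proof}
Put $f_n=1-xM_n$. The coupling gives $M_n-M_{n-1}=g_n$, so $xg_n=f_{n-1}-f_n$. Next, $P(J_n=j)=\langle v_n,U_jv_{n-1}\rangle/n!$, and so by \eqref{comm},
\[
E\varepsilon_j(\kappa)=\frac{\langle v_n,(DU_j-U_jD)v_n\rangle}{n!}=(n+1)P(J_{n+1}=j)-nP(J_n=j).
\]
Multiply by $e^{ijt}$ and sum over $j$. By \eqref{eps} the result is $f_n=(n+1)g_{n+1}-ng_n$. Eliminating $g$ gives
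\[
(n+1)f_{n+1}=(2n+1-x)f_n-nf_{n-1},\qquad f_0=1,\quad f_1=1-x.
\]
This is the Laguerre recurrence, so $f_n=L_n(x)$. In particular $g_n=1-(n-1)t^2/2+O(t^4)$ as $t\to0$, which gives $EJ_n^2$.
\end{proof}

\begin{lemma}\label{main}
Under the Plancherel measure, $\Var a(\kappa)\le4n^2$ and $Ea(\kappa)=\gamma n^{3/2}+O(n)$.
\end{lemma}

\begin{proof}
{\it Step 1: Variances.} The difference $a(\kappa)-a(\tau)$ is the row index of the box $\kappa\setminus\tau$ minus one. It is at most $|J_n|+\sqrt n$, because the smaller coordinate of any box is at most $\sqrt n$. Also $N_j(\kappa)-N_j(\tau)=I(J_n=j)$. Lemma \ref{poincare} and $EJ_n^2\le n$ give
\begin{equation}\label{vars}
\Var a(\kappa)\le4n^2,\qquad\sum_j\Var N_j(\kappa)\le n.
\end{equation}

{\it Step 2: The mean as an integral.} The number $a(\kappa)+a(\kappa')+n$ is the sum of $(\text{row}+\text{column}-1)$ over all boxes. Along the diagonal of content $j$ the summands are $|j|+1,|j|+3,\dots$, so the total is $\sum_j(N_j^2+|j|N_j)$. The partitions $\kappa$ and $\kappa'$ have the same law. Hence, by \eqref{vars},
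\[
2Ea(\kappa)=\sum_j\big((EN_j)^2+|j|EN_j\big)+O(n).
\]
The function $M_n$ is real and $M_n(0)=n$. By Parseval's identity and Fej\'er's integral $|j|=\frac1{2\pi}\int_{-\pi}^\pi(2-2\cos jt)x^{-1}dt$, the last sum equals
\begin{equation}\label{integral}
\frac1{2\pi}\int_{-\pi}^{\pi}\Big(M_n^2+\frac{2(n-M_n)}{x}\Big)dt
=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{L_n(x)^2-1+2nx}{x^2}\,dt.
\end{equation}

{\it Step 3: Poisson averaging.} Let $R$ be Poisson with mean $n$, and let $\Theta$ be uniform on $[0,2\pi]$. Since $E\binom Rr=n^r/r!$ and $E(2\cos\Theta)^{2r}=\binom{2r}{r}$,
\[
F:=EL_R(x)=\sum_{r\ge0}\frac{(-nx)^r}{(r!)^2}=E\cos(2\sqrt n\,s\cos\Theta).
\]
By Lemma \ref{laguerre}, $L_k-L_{k-1}=-xg_k$, where $g_k=E\cos(tJ_k)$ satisfies $|g_k|\le1$ and $|1-g_k|\le kt^2$. Summing over $k$ between $n$ and $R$ gives
\[
|L_n-L_R|\le x|R-n|,\qquad|L_n-L_R+(n-R)x|\le xt^2|R-n|(R+n).
\]
Take expectations and use $ER=\Var R=n$. Then $\delta=|L_n(x)-F|$ satisfies $\delta\le x\sqrt n$ and $\delta=O(xt^2n^{3/2})$. Since $|F|\le1$ and $x\ge4t^2/\pi^2$,
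\[
\frac{|L_n(x)^2-F^2|}{x^2}\le\frac{\delta^2+2\delta}{x^2}\le n+O\big(\min\{\sqrt n\,t^{-2},\,n^{3/2}\}\big).
\]
The right side has integral $O(n)$, as one sees by splitting at $|t|=n^{-1/2}$. So replacing $L_n(x)$ by $F$ changes \eqref{integral} by $O(n)$.

\medskip
{\it Step 4: The constant.} Let $\Theta'$ be an independent copy of $\Theta$, and put
\[
Y=2\cos(\Theta+\Theta')+2\cos(\Theta-\Theta')=4\cos\Theta\cos\Theta'.
\]
The angles $\Theta\pm\Theta'$ are independent and uniform modulo $2\pi$, so $F^2=E\cos(\sqrt n\,sY)$. The product form gives $EY^2=4$ and $E|Y|^3=64\big(\frac4{3\pi}\big)^2=24\gamma$. After Step 3 the integrand in \eqref{integral} is thus $n^2\psi(\sqrt n\,s)$, where
\[
\psi(u)=u^{-4}E\big[\cos(uY)-1+u^2Y^2/2\big],\qquad0\le\psi(u)\le2u^{-2}.
\]
Replacing $dt$ by $ds=\cos(t/2)\,dt$ costs $O(n)$, because $0\le1-\cos(t/2)\le s^2/4$. Extending the range of $s$ from $[-2,2]$ to $\mathbb R$ also costs $O(n)$. Three integrations by parts give
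\[
\int_{\mathbb R}\frac{\cos u-1+u^2/2}{u^4}\,du=\frac16\int_{\mathbb R}\frac{\sin u}{u}\,du=\frac\pi6 .
\]
By scaling and Tonelli's theorem, $\int_{\mathbb R}\psi=\frac\pi6E|Y|^3=4\pi\gamma$. Therefore
\[
2Ea(\kappa)=\frac{n^{3/2}}{2\pi}\int_{\mathbb R}\psi(u)\,du+O(n)=2\gamma n^{3/2}+O(n).\qedhere
\]
\end{proof}

\begin{proof}[Proofs of Theorems \ref{T4} and \ref{T5}]
By Lemma \ref{main} and Chebyshev's inequality, each of $a(\kappa)$ and $a(\kappa')$ equals $\gamma n^{3/2}+O_p(n)$. Substituting in \eqref{eig} gives \eqref{reduce}, and hence
\[
\frac{\lambda_\kappa-(2+(\alpha-1)\gamma)n^{3/2}}{n^{7/6}}=\frac{m-2\sqrt n}{n^{1/6}}+O_p(n^{-1/6}).
\]
Since $m=k_1'$ has the law of $k_1$, Theorem \ref{T4} follows from \eqref{BDJ}. Theorem \ref{T5} follows because $n^{7/6}=o(n^{5/4})$.
\end{proof}

\end{document}
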